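\documentclass[12pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PG}{\mathbf{P}}
\newcommand{\EG}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\atanh}{artanh}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title[A Computational Phase Transition for Tensor Recovery]{A Computational Phase Transition for Tensor Recovery in Ising Ferromagnets on Random Regular Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The hypergraph of a bounded-degree $k$-tensor Ising model on $p$ spins can be recovered from $O(\log p)$ samples, but the general algorithms for doing so take time $p^{\Theta(k)}$. We locate the temperature at which this cost disappears for the ferromagnet on a random $d$-regular $k$-uniform hypergraph, with $k\ge3$, $d\ge2$ and the temperature fixed. It is the critical temperature of the model, and the cold phase is the easy one. Below the critical temperature, a greedy algorithm recovers every hyperedge with high probability from $O(\log p)$ samples in time $O(p^2\log p)$, even if further hyperedges are added subject to a degree bound. Above it, for $k\ge4$, finding a single hyperedge takes $\Omega(p^{k-1})$ statistical queries of constant tolerance. Above it we also give a reduction that applies to all algorithms: once one uniformly random hyperedge is added, recovery is at least as hard as learning a sparse parity with noise, up to an overhead of $O(p^3)$ per sample. The critical temperature is given by the best constant in a two-point inequality of Hausdorff--Young type, and it is positive exactly when $d>k$.
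\end{abstract}

\maketitle

\section{Introduction}\label{int}

Structure learning asks for the interaction network of a Gibbs distribution, given independent samples from it. For pairwise Ising models on $p$ spins, Ravikumar et al.\ \cite{rwl} showed that node-wise $\ell_1$-penalized logistic regression succeeds under an incoherence condition. Bresler \cite{bresler} and Klivans and Meka \cite{km} later showed that, for bounded degrees, $O(\log p)$ samples and nearly quadratic time suffice at every fixed temperature.

Liu, Mukherjee and Biswas \cite{lmb} carried the regression method over to tensor Ising models, in which the spins interact in groups of $k$, and tested it on ferromagnets on regular hypergraphs. Each of their regressions has $\binom{p-1}{k-1}$ covariates, and they ask whether the computation can be made cheaper, for instance by adapting the method of \cite{bresler}. The other general algorithms for order $k$ \cite{hkm,km,vml} also need time about $p^k$. In the worst case there is a good reason for this. A model with one hyperedge encodes a sparse parity with noise \cite{bgs,km}, and the fast algorithms known for that problem, such as Valiant's \cite{valiant}, still have an exponent linear in $k$. This example does not tell us what happens on a typical hypergraph, where each spin takes part in several interactions and the spins can order collectively.

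We answer this question for ferromagnets on random regular hypergraphs. The complexity of recovery changes at the thermodynamic phase transition. Throughout the ordered phase, recovery takes nearly quadratic time, whatever the value of $k$. Throughout the disordered phase the parity barrier persists, in the two senses of Theorems \ref{thm:sq} and \ref{thm:red} below. The change is purely computational, since $O(\log p)$ samples suffice on both sides \cite{km,vml}.

The direction of this transition is the opposite of the familiar one. Sampling from the hard-core model becomes hard when correlations become long-ranged \cite{sly}, and Bento and Montanari \cite{bm} found that several cheap structure learning methods break down in the presence of long-range correlations. The closest earlier work is that of Bresler, Gamarnik and Shah \cite{bgs}. They proved a worst-case statistical query lower bound by means of parities, and they observed that strong repulsion makes pairwise models easier to learn. It is also known that biased inputs expose parities \cite{kst}, and that the parity barrier can be avoided by observing the Glauber dynamics instead of independent samples \cite{gmm}. In our setting the samples are independent and there is no external field, so any bias has to be produced by the model itself. Phase transitions have recently been linked to other learning tasks in \cite{kumar,rv}. We know of no earlier result that identifies a sharp threshold for the exponent of structure learning.

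\subsection{The Tensor Recovery Problem}
We identify a $k$-uniform hypergraph $G$ on $[p]$ with its set of hyperedges, and write $x_S:=\prod_{v\in S}x_v$. The $k$-tensor Ising ferromagnet on $G$ at inverse temperature $\beta>0$ is
\begin{equation}\label{model}
\p_G(x):=\frac{1}{Z(G)}\exp\Big(\beta\sum_{e\in G}x_e\Big)\qquad(x\in\{-1,1\}^p).
\end{equation}
This is the model of \cite{lmb} with all nonzero tensor entries equal to $\beta/k!$. We write $\av{\cdot}_G$ for expectation under $\p_G$, and set
$$\theta:=\tanh\beta\in(0,1).$$
The task is to recover $G$ from $n$ independent samples of \eqref{model}.

We use two standard ways of expressing hardness. A \emph{statistical query} of tolerance $\tau$ is a function $\phi:\{-1,1\}^p\to[-1,1]$, to which an oracle may reply with any number within $\tau$ of $\av{\phi}_G$ \cite{kearns,fgrvx}. Queries may be adaptive and randomized, and the computation between them is unrestricted.

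In the \emph{noisy parity problem} $\mathsf{Par}(N,k,\theta)$, one must find an unknown $k$-set $e\subseteq[N]$ from independent samples of the law $2^{-N}(1+\theta y_e)$ on $\{-1,1\}^N$. The case $N\in e$, with $y_N$ read as a label, is the usual problem of learning a $(k-1)$-sparse parity at noise rate $(1-\theta)/2$.

\subsection{Assumptions}
The following is in force throughout.

\begin{assumption}\label{ass}
The integers $k\ge3$, $d\ge2$ and the number $\beta>0$ are fixed and known, and $p\to\infty$ through values for which $M:=dp/k$ is an integer. The hypergraph $G$ is uniformly distributed over all $d$-regular $k$-uniform hypergraphs on $[p]$.
\end{assumption}

Constants $c,C>0$ and those implicit in $O(\cdot)$ may depend on all fixed parameters and may change from line to line. ``With high probability'' means with probability $1-o(1)$.

To define the threshold, let $q:=d/(d-1)$ and
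$$\varrho(t):=\Big(\frac{(1+t)^q+(1-t)^q}{2}\Big)^{1/q},\qquad
\Lambda(z):=\max_{0\le t\le1}\frac{1+zt^k}{\varrho(t)^k}\quad(0\le z\le1).$$
Then set
\begin{equation}\label{thetac}
\theta_c=\theta_c(k,d):=\min\Big\{1,\ \inf_{0<t\le1}\frac{\varrho(t)^k-1}{t^k}\Big\}.
\end{equation}
Thus $\Lambda(z)=1$ for $z\le\theta_c$ and $\Lambda(z)>1$ for $z>\theta_c$. We have $\theta_c>0$ because $\varrho(t)\ge1+ct^2$. If $d>k$, the choice $t=1$ gives $\theta_c\le2^{k/d}-1<1$. If $d\le k$, then $q\ge k/(k-1)$, and the Hausdorff--Young inequality gives $\varrho(t)^k\ge1+t^k$. So $\theta_c<1$ exactly when $d>k$.

\subsection{Organization}
Section \ref{thres} states the results and outlines the arguments. Section \ref{proofs} proves them from a series of lemmas, and Section \ref{disc} lists some open questions. The lemmas are proved in the appendices.

\section{Theoretical Results}\label{thres}

We begin with the ordered phase.

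\begin{theorem}\label{thm:easy}
Suppose that $\theta>\theta_c$, and fix $\Delta\ge d$. There are a constant $C$ and an algorithm such that, with high probability over $G$, the following holds for every $k$-uniform hypergraph $G^+\supseteq G$ on $[p]$ of maximum degree at most $\Delta$, including $G^+=G$.

\smallskip
\noindent(a) Given $n=\lceil C\log p\rceil$ samples from $\p_{G^+}$, the algorithm runs in time $O(p^2\log p)$ and returns $G^+$ with probability at least $1-1/p$.

\smallskip
\noindent(b) It also returns $G^+$ if the samples are replaced by $O(p^2)$ statistical queries to $\p_{G^+}$ of tolerance $1/C$.
\end{theorem}

The next two theorems cover the disordered phase. The first is an unconditional lower bound. Its order $p^{k-1}$ is that of the number of covariates in one node-wise regression.

\begin{theorem}\label{thm:sq}
Suppose that $k\ge4$ and $\theta<\theta_c$. There is a constant $C$ such that, for every $\tau\in[Cp^{1-k/2},1]$, some oracle of tolerance $\tau$ for $\p_G$ has the following property. Any algorithm that makes at most $Q\ge1$ queries and then outputs a $k$-set $\hat e$ satisfies
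$$\p(\hat e\in G)\le\frac{CQ}{\tau^2p^{k-1}},$$
where the probability is over $G$ and the algorithm.
\end{theorem}

The second applies to arbitrary algorithms. In an exactly regular hypergraph each hyperedge is determined by the others, so we add one hyperedge to make room for the unknown parity. Theorem \ref{thm:easy} covers this enlarged hypergraph too.

\begin{theorem}\label{thm:red}
Suppose that $\theta<\theta_c$, $n\le p^{O(1)}$ and $k\le N=o(p^{1-1/k})$. Let $e$ be a uniform $k$-subset of $[p]$, independent of $G$. Suppose that an algorithm recovers $G\cup\{e\}$ from $n$ samples of $\p_{G\cup\{e\}}$ in time $T$ with probability at least $\varepsilon$. Then every instance of $\mathsf{Par}(N,k,\theta)$ can be solved from $n$ samples in time $T+O(np^3)$ with probability at least $\varepsilon-o(1)$.
\end{theorem}

In particular, if the guarantee of Theorem \ref{thm:easy}(a) with $\Delta=d+1$ held at any $\theta<\theta_c$, then $\mathsf{Par}(N,k,\theta)$ could be solved in time $O(N^5)$, however large $k$ is. For statistical queries, Theorems \ref{thm:easy} and \ref{thm:sq} combine as follows.

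\begin{corollary}\label{cor}
Let $d>k\ge4$. If $\theta>\theta_c$, then $O(p^2)$ statistical queries of some constant tolerance recover $G$ with high probability. If $\theta<\theta_c$, then for every constant tolerance, $\Omega(p^{k-1})$ queries are needed to find even one hyperedge with probability $1/2$.
\end{corollary}

\subsection{Sketch of Proof}
The number $\Lambda(\theta)$ is the best constant in an inequality for functions of one spin. This inequality holds for complex functions and tensorizes, which controls the second moment of the partition function at complex temperatures. The use of induced norms for second moments on random regular graphs is due to Galanis, \v{S}tefankovi\v{c} and Vigoda \cite{gsv}.

For $\theta<\theta_c$, the bound on the circle $|z|=\theta_c$ makes the long terms of the high-temperature expansion negligible, and the short terms can be counted. This gives Theorem \ref{thm:sq}. It also shows that the random-cluster representation \cite{es} of the model is exponentially close to independent percolation. One can therefore draw a sample by keeping each hyperedge with probability $\theta$ and solving the resulting linear system over $\mathbb F_2$. The system leaves enough freedom to prescribe $N$ of the spins, and we copy these from a noisy parity sample. This gives Theorem \ref{thm:red}. A decoding-based quantum sampler for diluted spin glasses appears in \cite{zssj}.

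For $\theta>\theta_c$, the other $k-2$ spins of a hyperedge have a product with positive mean, so any two of its vertices feel an effective pairwise attraction. The greedy influence maximization of Bresler, Koehler and Moitra \cite{bkm} detects this. The main difficulty is to prove that it happens at \emph{every} hyperedge, all the way down to $\theta_c$. We delete $p^{4/5}$ hyperedges and compare the free energy with the upper bound from Griffiths' inequalities, in the spirit of Montanari, Mossel and Sly \cite{mms}. This shows that all but a polynomially small fraction of the freed vertices stay ordered. The boundary of any fixed neighborhood can be treated as a random sample of these vertices, and order then propagates from the boundary to the center.

\begin{remark}\label{rem:free}
Lemma \ref{lem:mom}(b) and the concentration bound \eqref{azuma} below show that
$$\frac1p\log Z(G)\longrightarrow\log2+\frac dk\log\cosh\beta+\frac dk\log\Lambda(\theta)\quad\text{in probability}.$$
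So for $d>k$, $\theta_c$ is the first point at which the limiting free energy fails to be analytic. This ferromagnetic transition was studied with the methods of statistical physics in \cite{franz}.
\end{remark}

\section{Proofs of the Main Results}\label{proofs}

We work in the configuration model. There are $dp$ \emph{half-edges}, $d$ at each vertex, and $dp$ \emph{slots}, $k$ in each of the hyperedges $e_1,\dots,e_M$. A uniformly random bijection puts the half-edges into the slots. We write $\PG$ and $\EG$ for this randomness. If a vertex is repeated in $e$, then $x_e$ is the product with multiplicity. Cycles and trees always refer to the bipartite incidence multigraph of vertices and hyperedges. Distinct vertices of a common hyperedge are at distance one.

We use three standard facts \cite{cfmr,wormald}. First, with probability bounded away from zero the outcome is \emph{simple} (no hyperedge is repeated or has a repeated vertex), and on this event it has the law in Assumption \ref{ass}. Second, for every constant $K$, with high probability no connected subgraph of the incidence graph with at most $K$ nodes has more than one cycle. Third, if exchanging the contents of two slots changes a function $Y$ by at most $K$, then Azuma's inequality gives
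\begin{equation}\label{azuma}
\PG(|Y-\EG Y|\ge t)\le2\exp\big(-t^2/(2dpK^2)\big).
\end{equation}

We also use the Griffiths--Kelly--Sherman (GKS) inequalities \cite{ks,ginibre}. Under any law proportional to $\exp(\sum_SK_Sx_S)$ with all $K_S\ge0$,
$$\av{x_S}\ge0\qquad\text{and}\qquad\av{x_Sx_T}\ge\av{x_S}\av{x_T}.$$
Hence no correlation $\av{x_S}$ decreases when hyperedges are added or spins are pinned to $+1$. In particular $\av{x_e}_G\ge\theta$ for $e\in G$.

For a set $F$ of hyperedges, let $\partial F$ be the set of vertices that occur an odd number of times in $F$. The high-temperature expansion is
\begin{equation}\label{hte}
W_S(G,z):=2^{-p}\sum_xx_S\prod_{e\in G}(1+zx_e)=\sum_{F\subseteq G:\ \partial F=S}z^{|F|}.
\end{equation}
We put $W(G):=W_\emptyset(G,\theta)$. Then $W(G)\ge1$ and $Z(G)=2^p(\cosh\beta)^{|G|}W(G)$. For each $i$, the bound \eqref{azuma} applies to $\log W(\{e_1,\dots,e_i\})$ with $K=4\beta$.

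\subsection{Some Technical Lemmas}
Norms and Fourier coefficients of functions on a finite cube are taken with respect to the uniform probability measure.

\begin{lem}\label{lem:hy}
Let $0\le z\le1$ and $s\in\{1,2\}$. Every $f:\{-1,1\}^s\to\mathbb C$ satisfies
$$\sum_{S\subseteq[s]}z^{|S|}|\hat f(S)|^k\le\Lambda(z)^s\|f\|_q^k.$$
\end{lem}

For a finite set $\Sigma$ and functions $\psi:\Sigma^k\to\mathbb C$ and $f:\Sigma\to\mathbb C$, let $\psi[f]$ be the average of $\psi(a)f(a_1)\cdots f(a_k)$ over $a\in\Sigma^k$. The \emph{type} of a word is the empirical distribution of its letters.

\begin{lem}\label{lem:ann}
For all $\psi_1,\dots,\psi_M:\Sigma^k\to\mathbb C$ and every type $\pi$,
$$|\Sigma|^{-p}\sum_{\sigma\in\Sigma^p\text{ of type }\pi}\Big|\EG\prod_{i=1}^M\psi_i(\sigma|_{e_i})\Big|\le(dp+1)^{|\Sigma|}\max_{f:\ |f|^q=|\Sigma|\pi}\ \prod_{i=1}^M|\psi_i[f]|.$$
Each such $f$ has $\|f\|_q=1$. If all $\psi_i\ge0$, the maximum is attained at $f\ge0$.
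\end{lem}

Lemmas \ref{lem:hy} and \ref{lem:ann} are proved in Appendices \ref{ap:hy} and \ref{ap:ann}. They lead to the following estimates, which hold at every temperature.

\begin{lem}\label{lem:mom}
(a) For every complex $z$ with $|z|\le1$,
$$4^{-p}\sum_{x,y}\Big|\EG\prod_{e\in G}(1+zx_e)(1+\bar zy_e)\Big|\le p^C\Lambda(|z|)^{2M}.$$
In particular, $\EG W_\emptyset(G,z)^2\le p^C\Lambda(z)^{2M}$ for $z\in[0,1]$.

\smallskip
\noindent(b) $\EG\log W(G)=M\log\Lambda(\theta)+O(\sqrt{p\log p})$.
\end{lem}

Lemma \ref{lem:mom} is proved in Appendix \ref{ap:mom}.

\subsection{Reduction from Noisy Parity}
We prove Theorem \ref{thm:red}. Let $U:=[N]\subseteq[p]$ and
$$\epsilon(G):=\sum_{\emptyset\ne F\subseteq G:\ \partial F\subseteq U}\theta^{|F|}.$$
We first show that
\begin{equation}\label{eps}
\epsilon(G)\le e^{-cp}\quad\text{with high probability.}
\end{equation}
Fix a set $F$ of $j\le M/2$ hyperedge labels and put $t=kj$. Any given sequence of vertices fills the $t$ slots of $F$ with probability at most $(2/p)^t$. If $\partial F\subseteq U$, the entries outside $U$ can be split into equal pairs. Therefore
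$$\PG(\partial F\subseteq U)\le2^t\sum_i\binom t{2i}\frac{(2i-1)!!}{p^i}\Big(\frac Np\Big)^{t-2i}\le2^t\Big(\frac Np+\sqrt{\frac tp}\Big)^t.$$
Since $\binom Mj\le(3M/j)^j$, the expected number of such $F$ of size $j$ is at most
$$\big[CN^kp^{1-k}+C(j/p)^{k/2-1}\big]^j.$$
For a small constant $c_0$ and large $p$, the bracket is at most $1/2$ for all $j\le c_0p$. It tends to zero for each fixed $j$. So with high probability no such $F$ has $1\le|F|\le c_0p$. On this event, \eqref{hte} gives
$$\epsilon(G)\le(\theta/\theta_c)^{c_0p}\sum_{S\subseteq U}W_S(G,\theta_c)\le(\theta/\theta_c)^{c_0p}\,2^NW_\emptyset(G,\theta_c).$$
Since $\Lambda(\theta_c)=1$, Lemma \ref{lem:mom}(a) shows that $W_\emptyset(G,\theta_c)\le p^C$ with high probability. As $N=o(p)$, this proves \eqref{eps}.

Now let $e\subseteq U$ be the unknown parity. Draw $G$ by repeating the configuration model until it is simple; $p$ attempts suffice with high probability. Convert each parity sample $y\in\{-1,1\}^U$ as follows. Form $\omega\subseteq G$ by keeping each hyperedge independently with probability $\theta$, and consider the equations
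$$x_f=1\quad(f\in\omega),\qquad x_v=y_v\quad(v\in U),$$
which are linear over $\mathbb F_2$. Call $\omega$ \emph{free} if their left-hand sides are linearly independent, that is, if no nonempty $F\subseteq\omega$ has $\partial F\subseteq U$. A union bound shows that $\omega$ is free with probability at least $1-\epsilon(G)$. If it is free, output a uniformly random solution, which takes time $O(p^3)$ by Gaussian elimination. Otherwise output anything.

A free system has $2^{p-|\omega|-N}$ solutions. So the probability that $\omega$ is free and the output is $x$ equals
$$\mu(x):=2^{-p}(1+\theta x_e)\,\E_\omega\Big[\one\{\omega\text{ free}\}\prod_{f\in\omega}(1+x_f)\Big].$$
Dropping the indicator gives
$$\mu(x)\le2^{-p}(1+\theta x_e)\prod_{f\in G}(1+\theta x_f).$$
On the event in \eqref{eps} we have $e\notin G$ for large $p$. The right side is then $\p_{G\cup\{e\}}(x)$ multiplied by $W_\emptyset(G,\theta)+\theta W_e(G,\theta)\le1+\epsilon(G)$. Thus both the output law and $\p_{G\cup\{e\}}$ dominate $\mu/(1+\epsilon(G))$, which has mass at least $1-2\epsilon(G)$. The $n$ outputs are therefore within total variation distance $2ne^{-cp}=o(1)$ of independent samples from $\p_{G\cup\{e\}}$.

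Finally, relabel $[p]$ by a uniform permutation. This makes $e$ uniform and independent of $G$. Run the recovery algorithm, remove the known hyperedges of $G$ from its answer, and undo the relabeling. The result is $e$ with probability at least $\varepsilon-o(1)$. \qed

\subsection{The Statistical Query Lower Bound}
We prove Theorem \ref{thm:sq}. The main step is to show that, for each fixed query $\phi$ and each $\tau\ge Cp^{1-k/2}$,
\begin{equation}\label{onequery}
\PG\big(|\av\phi_G-\hat\phi(\emptyset)|>\tau,\ G\text{ simple}\big)\le C\tau^{-2}p^{1-k}.
\end{equation}
Put $g:=\phi-\hat\phi(\emptyset)$, so that $|g|\le2$, $\|g\|_2\le1$ and $\hat g(\emptyset)=0$. Define
$$X(z):=2^{-p}\sum_xg(x)\prod_{e\in G}(1+zx_e)=\sum_{j\ge1}z^jX_j,\qquad X_j:=\sum_{|F|=j}\hat g(\partial F).$$
Since $W(G)\ge1$, we have $|\av g_G|\le|X(\theta)|$. We treat three ranges of $j$.

\smallskip
\emph{Large $j$.} Lemma \ref{lem:mom}(a) gives $\EG|X(z)|^2\le p^C$ on the circle $|z|=\theta_c$. Averaging over the circle yields $\EG X_j^2\le p^C\theta_c^{-2j}$. So for a large constant $K$, the sum $\sum_{j>K\log p}\theta^jX_j$ has $L^2(\PG)$ norm at most $p^{-k}$.

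\smallskip
\emph{The range $2\le j\le K\log p$.} Expand $\EG X_j^2$ over pairs $(F,F')$ of sets of $j$ labels. Put $u:=|F\cup F'|\in[j,2j]$ and $t:=ku$. As $t=O(\log p)$, the law of the vertices in these $t$ slots is at most twice the law of $t$ independent uniform vertices. Let $g^+:=\sum_S|\hat g(S)|x_S$. Let $x,y$ be independent and uniform on the cube, and let $\bar x$, $\bar y$, $R$ be the averages over $v$ of $x_v$, $y_v$, $x_vy_v$. Then
\begin{align*}
\EG|\hat g(\partial F)\hat g(\partial F')|&\le2\,\E_{x,y}\big[g^+(x)g^+(y)\,\bar x^{k|F\setminus F'|}\,\bar y^{k|F'\setminus F|}\,R^{k|F\cap F'|}\big]\\
&\le2\|\bar x\|_{2t}^t\le2(2t/p)^{t/2}.
\end{align*}
Here we used the Cauchy--Schwarz, H\"older and Khintchine inequalities, together with $\|g^+\|_2\le1$ and the fact that $\bar x,\bar y,R$ have the same law. At most $(3M)^u$ pairs have a given $u$, so together they contribute at most
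$$a_u:=2\big(Cu^{k/2}p^{1-k/2}\big)^u.$$
Each $u$ occurs for at most $u$ values of $j$, and since $k\ge4$,
$$\sum_{3\le u\le2K\log p}u\sqrt{a_u}=O\big(p^{\frac32(1-k/2)}\big)=O\big(p^{(1-k)/2}\big).$$
In the remaining case $u=2$ we have $F=F'$, and $|\partial F|$ is even. For a set $S$ with $|S|\ge2$, we have $\PG(\partial F=S)=O(p^{-|S|}p^{-(2k-|S|)/2})=O(p^{-k-1})$. Since $\sum_S\hat g(S)^2\le1$, these terms contribute $O(M^2p^{-k-1})=O(p^{1-k})$. By the triangle inequality in $L^2(\PG)$, the first two ranges give
\begin{equation}\label{rest}
\EG\big(X(\theta)-\theta X_1\big)^2=O(p^{1-k}).
\end{equation}

\emph{The term $j=1$.} Let $Y$ be the sum of $|\hat g(e_i)|$ over those $e_i$ that have $k$ distinct vertices. For simple $G$ we have $|X_1|\le Y$. Write $(a)_k$ for the falling factorial. For $k$-sets $S$ and $S'$,
$$\PG(e_1=S)=\frac{k!\,d^k}{(dp)_k}=:\zeta,\qquad\PG(e_1=S,\,e_2=S')\le\frac{(k!\,d^k)^2}{(dp)_{2k}}\le\Big(1+\frac Cp\Big)\zeta^2.$$
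Hence
$$\EG Y\le M\zeta\binom pk^{1/2}=O(p^{1-k/2}),\qquad\Var Y\le M\zeta+\frac Cp(\EG Y)^2=O(p^{1-k}).$$
Together with \eqref{rest} and Chebyshev's inequality, this proves \eqref{onequery}.

\smallskip
Let the oracle reply $\hat\phi(\emptyset)$ whenever this is within $\tau$ of $\av\phi_G$, and reply $\av\phi_G$ otherwise. Fix the randomness of the algorithm, and consider the run in which every reply is $\hat\phi(\emptyset)$. Its queries and its output do not depend on $G$. By \eqref{onequery}, the actual run differs from it with probability $O(Q\tau^{-2}p^{1-k})$. A fixed $k$-set lies in $G$ with probability $M/\binom pk=O(p^{1-k})$. The theorem follows. \qed

\subsection{Recovery in the Ordered Phase}
In this subsection $\theta>\theta_c$, which forces $d>k$ and hence $d\ge4$. Define
$$\lambda(t):=\frac{1+\theta t^k}{\varrho(t)^k},\qquad\Gamma(t):=\tanh\big((d-1)\atanh(\theta t^{k-1})\big).$$
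The map $\Gamma$ is the recursion for magnetizations on the regular hypertree.

\begin{lem}\label{lem:shape}
There are $b\in(0,1)$ and $c>0$ such that
$$\log\lambda(t)\le\log\Lambda(\theta)-c(t-b)^2$$
for all $t\in[0,1]$, and for all $t\in[-1,1]$ if $k$ is odd. The iterates $b_0:=1$, $b_{\ell+1}:=\Gamma(b_\ell)$ decrease to $b$ exponentially fast.
\end{lem}

Lemma \ref{lem:shape} is proved in Appendix \ref{ap:shape}. For even $k$ the model is invariant under flipping all spins, so order must be measured relative to one of them. By a \emph{reference} we mean the constant $\sigma=1$ if $k$ is odd, and a single spin $\sigma=x_w$ if $k$ is even. In both cases $\sigma^k=1$.

Put $m:=\lfloor p^{4/5}\rfloor$ and $G':=\{e_1,\dots,e_{M-m}\}$, and let $D$ be the set of $km$ half-edges not used by $G'$.

\begin{lem}\label{lem:cav}
There is $\gamma>0$ such that, except with probability smaller than every power of $1/p$, the following holds. For some reference $\sigma$, all but an $O(p^{-\gamma})$ fraction of the half-edges in $D$ belong to vertices $v$ with $\av{\sigma x_v}_{G'}\ge b^2/2$.
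\end{lem}

Lemma \ref{lem:cav} is proved in Appendix \ref{ap:cav}. The next lemma passes from most vertices to all of them. Let $G_{rj}$ be obtained from $G$ by deleting all hyperedges that contain $r$ or $j$.

\begin{lem}\label{lem:all}
There is $\kappa>0$ such that, with high probability, $\av{x_A}_{G_{rj}}\ge\kappa$ for all distinct $r,j\in[p]$ and all $A\subseteq[p]\setminus\{r,j\}$ with $|A|=k-2$.
\end{lem}

Lemma \ref{lem:all} is proved in Appendix \ref{ap:all}. The last lemma, proved in Appendix \ref{ap:cov}, is deterministic. It turns this order into a pairwise signal.

\begin{lem}\label{lem:cov}
Let $G$ satisfy the conclusion of Lemma \ref{lem:all}, let $G^+\supseteq G$ be $k$-uniform with maximum degree at most $\Delta$, and let $X\sim\p_{G^+}$. If $r\ne j$ lie in a common hyperedge of $G^+$, then for every $S\subseteq[p]\setminus\{r,j\}$,
$$\Cov\big(X_r,X_j\mid X|_S\equiv1\big)\ge\beta e^{-4\Delta\beta}\kappa=:2\eta.$$
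\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:easy}]
Assume the conclusion of Lemma \ref{lem:all}, and fix a vertex $r$. For $S\not\ni r$, let $\mathcal I(S):=\E[X_r\mid X|_S\equiv1]$. By the GKS inequalities, $\mathcal I(S)\in[0,1]$. If $j\notin S$ is a neighbor of $r$, then Lemma \ref{lem:cov} gives
\begin{equation}\label{gain}
\mathcal I(S\cup\{j\})-\mathcal I(S)=\frac{\Cov(X_r,X_j\mid X|_S\equiv1)}{1+\E[X_j\mid X|_S\equiv1]}\ge\eta.
\end{equation}

Put $s:=\lfloor4/\eta\rfloor$. For $|S|\le s+1$ and any $y$, the conditional mean $\E[X_r\mid X|_S=y]$ is a ratio of bounded linear combinations of the moments $\av{x_B}_{G^+}$ with $B\subseteq S\cup\{r\}$. The denominator $\p(X|_S=y)$ is at least $(1+e^{2\Delta\beta})^{-s-1}$. So if these moments are known to within a small enough constant $\tau$, the conditional means are known to any prescribed constant accuracy. We take this accuracy to be at most $\eta/8$. The algorithm has two steps for each $r$.

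\emph{Step 1.} Start from $S=\emptyset$. While $|S|<s$ and some $j\notin S\cup\{r\}$ raises the estimate of $\mathcal I$ by at least $\eta/2$, add $j$ to $S$.

Such an addition raises the true value by at least $\eta/4$, so no more than $s$ of them are possible. Hence at termination no $j$ qualifies, and by \eqref{gain}, $S$ contains every neighbor of $r$. The Markov property then gives
$$\atanh\E[X_r\mid X|_S=y]=\beta\sum_{e\in G^+:\ r\in e}y_{e\setminus\{r\}}\qquad(y\in\{-1,1\}^S).$$

\emph{Step 2.} Estimate the left side to within $\beta/3$ for all $y$; this is possible for small $\tau$ because it is bounded by $\Delta\beta$. Compute the Fourier coefficients of the estimate, and report $B\cup\{r\}$ whenever the coefficient at $B$ exceeds $\beta/2$.

This returns exactly the hyperedges at $r$. It uses $O(p)$ moments for each $r$, which proves (b). For (a), there are $O(p^{s+2})$ moments of order at most $s+2$. By Hoeffding's inequality, with $n=\lceil C\log p\rceil$ all their empirical versions are accurate to within $\tau$ with probability at least $1-1/p$. The algorithm evaluates $O(p^2)$ of them, each in time $O(n)$.
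\end{proof}

\section{Discussion}\label{disc}

For ferromagnets on random regular hypergraphs, the speed-up asked for in \cite{lmb} is available in the whole ordered phase. In the whole disordered phase it is ruled out for statistical query algorithms when $k\ge4$. There, any fast algorithm that tolerates one extra hyperedge would also learn sparse noisy parities quickly.

Several questions remain. We do not treat $\theta=\theta_c$, and for $k=3$ our bounds give no separation between the phases. The constants in Theorem \ref{thm:easy} are very large, and we have not followed their dependence on $k$ and $d$. We do not know whether the extra hyperedge in Theorem \ref{thm:red} can be avoided. Finally, for couplings with random signs it is natural to conjecture that the threshold moves to the condensation temperature of the spin glass. The GKS inequalities are not available there, so the algorithmic side would need a different argument.

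\appendix

\section{Proof of Lemma \ref{lem:hy}}\label{ap:hy}
Let $s=1$ and $f(x)=a_0+a_1x$. Then $|a_0\pm a_1|^2=|a_0|^2+|a_1|^2\pm w$ for a real $w$ with $|w|\le2|a_0||a_1|$. Since $q\le2$, the map $u\mapsto u^{q/2}$ is concave, so $\|f\|_q$ is smallest when $|w|$ is largest. We may therefore assume that $a_0,a_1\ge0$. Exchanging $a_0$ and $a_1$ preserves $\|f\|_q$, and $z\le1$, so we may also assume that $a_0\ge a_1$. The inequality is now the definition of $\Lambda(z)$.

For $s=2$, write $f(x,y)=f_0(y)+xf_1(y)$. Apply the case $s=1$ in $y$, then Minkowski's inequality (valid since $k\ge q$), and then the case $s=1$ in $x$:
\begin{align*}
\sum_Sz^{|S|}|\hat f(S)|^k&\le\Lambda(z)\big(\|f_0\|_q^k+z\|f_1\|_q^k\big)\\
&\le\Lambda(z)\big\|(|f_0|^k+z|f_1|^k)^{1/k}\big\|_q^k\le\Lambda(z)^2\|f\|_q^k.
\end{align*}
This proves the lemma. \qed

\section{Proof of Lemma \ref{lem:ann}}\label{ap:ann}
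Let $H$ denote Shannon entropy. If $\sigma$ has type $\pi$, the word formed by its letters in the $dp$ slots is uniform among all words of length $dp$ and type $\pi$. There are at least $(dp+1)^{-|\Sigma|}e^{dpH(\pi)}$ such words. The sum of $\prod_i\psi_i$ over these words is the coefficient of $\prod_aw_a^{dp\pi_a}$ in the polynomial
$$P(w):=\prod_{i=1}^M|\Sigma|^k\psi_i[w]\qquad(w\in\mathbb C^\Sigma).$$
Apply Cauchy's estimate on the torus $|w_a|=\pi_a^{1/q}$, with $w_a=0$ when $\pi_a=0$. Since $d/q=d-1$, the coefficient has modulus at most $e^{(d-1)pH(\pi)}\max|P(w)|$.

With $f:=|\Sigma|^{1/q}w$ we have $P(w)=|\Sigma|^p\prod_i\psi_i[f]$, because $Mk(1-1/q)=p$. At most $e^{pH(\pi)}$ words $\sigma\in\Sigma^p$ have type $\pi$. The three entropy factors cancel, which gives the bound. The last assertion is the triangle inequality. \qed

\section{Proof of Lemma \ref{lem:mom}}\label{ap:mom}
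For (a), apply Lemma \ref{lem:ann} with $\Sigma=\{-1,1\}^2$ and every $\psi_i$ equal to $\psi=(1+zx_1\cdots x_k)(1+\bar zy_1\cdots y_k)$. Then
$$\psi[f]=\hat f(\emptyset)^k+z\hat f(\{1\})^k+\bar z\hat f(\{2\})^k+|z|^2\hat f(\{1,2\})^k.$$
By Lemma \ref{lem:hy}, $|\psi[f]|\le\Lambda(|z|)^2$ when $\|f\|_q=1$. Summing over the polynomially many types proves (a).

For (b), we first bound $\EG W(G)$ from below. Let $\psi(a)=1+\theta a_1\cdots a_k$ on $\{-1,1\}^k$. Let $t$ attain the maximum defining $\Lambda(\theta)$, and put $w_{\pm1}:=2^{-1/q}(1\pm t)/\varrho(t)$. Then $(w_1^q,w_{-1}^q)$ is a probability vector, and $\Psi:=2^k\psi[w]$ satisfies $\Psi^M=2^p\Lambda(\theta)^M$. Let $\nu(a):=\psi(a)w_{a_1}\cdots w_{a_k}/\Psi$, and let $\pi$ be the marginal of one coordinate under $\nu$.

Choose a list of $M$ blocks from $\{-1,1\}^k$ in which each block $a$ occurs $M\nu(a)+O(1)$ times and the total number of plus signs is divisible by $d$. This can be done by rounding and then changing at most $d$ signs. In $2^p\EG W(G)$, keep only the configurations $x$ with the matching type, and only the outcomes whose slot word is a rearrangement of this list of blocks. Stirling's formula gives
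$$\log\big(2^p\EG W(G)\big)\ge M\big(H(\nu)+\E_\nu\log\psi\big)-(d-1)pH(\pi)-O(\log p).$$
By Gibbs' inequality,
$$H(\nu)+\E_\nu\log\psi=\log\Psi-k\sum_a\pi_a\log w_a\ge\log\Psi+\frac kqH(\pi).$$
Since $Mk/q=(d-1)p$, we obtain $\EG W(G)\ge p^{-C}\Lambda(\theta)^M$.

By (a) and the Paley--Zygmund inequality, $W(G)\ge p^{-C}\Lambda(\theta)^M$ with probability at least $p^{-C}$. Comparing this with \eqref{azuma} gives the lower bound in (b). The upper bound follows from (a) and Jensen's inequality. \qed

\section{Proof of Lemma \ref{lem:shape}}\label{ap:shape}
For $t=\tanh h\in(0,1)$, put $u:=\tanh(h/(d-1))$ and $v:=\theta t^{k-1}$. Differentiation gives
$$\frac1k(\log\lambda)'(t)=\frac v{1+tv}-\frac u{1+tu}=\frac{t^{k-1}(\theta-\Theta(h))}{(1+tv)(1+tu)},\qquad\Theta(h):=\frac{\tanh(h/(d-1))}{\tanh^{k-1}h}.$$
We have $\Theta(0+)=\infty$ and $\Theta(\infty)=1$. The sign of $\Theta'(h)$ is that of
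$$\frac{\sinh2h}{\sinh(2h/(d-1))}-(d-1)(k-1),$$
and the ratio increases strictly from $d-1$ to $\infty$. So $\Theta'$ is negative up to a single zero and positive afterwards.

Since $\Lambda(\theta)>1=\lambda(0)$, we have $\min\Theta<\theta<1$. Thus $\Theta=\theta$ has exactly two roots $h_1<h_2$, and both are simple. On $[0,1]$ the function $\lambda$ therefore decreases, increases and decreases again. Its unique maximum is at $b:=\tanh h_2$, where $(\log\lambda)''(b)<0$. Compactness gives the quadratic bound on $[0,1]$. For odd $k$ and $t<0$ we have $\lambda(t)\le1<\Lambda(\theta)$, so the bound extends to $[-1,1]$ after decreasing $c$.

The map $\Gamma$ is increasing, and $\atanh\Gamma(t)-\atanh t=(d-1)(\atanh v-\atanh u)$. So $\Gamma(t)-t$ has a simple zero at $b$ and is negative on $(b,1]$. Hence $0\le\Gamma'(b)<1$, and $b_\ell$ decreases to $b$ exponentially fast. \qed

\section{Proof of Lemma \ref{lem:cav}}\label{ap:cav}
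Call an event \emph{overwhelming} if it fails with probability smaller than every power of $1/p$. Let $\ell$ be the largest integer with $(dk)^{\ell+2}\le p^{1/100}$. By Lemma \ref{lem:shape}, we can fix $\gamma\in(0,1/40)$ such that $b_\ell\le b+p^{-4\gamma}$ for large $p$. Put $\delta:=p^{-\gamma}$.

\smallskip
\emph{Step 1: upper bounds on correlations.} Call $v$ \emph{exceptional} if the hyperedges of $G$ that meet the ball of radius $\ell$ around $v$ contain a cycle. Exposing these hyperedges one slot at a time shows that this has probability $O(p^{1/50-1})$. Exchanging two slots changes the number of exceptional vertices by $O(p^{1/100})$. By \eqref{azuma}, it is overwhelming that there are at most $p^{3/5}$ exceptional vertices.

Let $G_0\subseteq G$, and let $v_1,\dots,v_i$ have degree at most $d-1$ in $G_0$. Suppose that their depth-$\ell$ neighborhoods in $G_0$ are disjoint trees. Pin to $+1$ every vertex at distance at least $\ell$ from all of them in $G_0$. The trees become independent, and the GKS inequalities and the tree recursion give
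\begin{equation}\label{tree}
\av{x_{v_1}\cdots x_{v_i}}_{G_0}\le b_\ell^{\,i}.
\end{equation}

\emph{Step 2: a lower bound on $W(G')$.} Let $G_i:=\{e_1,\dots,e_i\}$. Then
$$W(G_{i+1})/W(G_i)=1+\theta\av{x_{e_{i+1}}}_{G_i}.$$
If $e_{i+1}$ has no exceptional vertex, this is at most $1+\theta b_\ell^k$ by \eqref{tree}. Otherwise it is at most $2$, and by symmetry among the hyperedges this case has probability $O(p^{1/50-1})$. Set
$$\Phi:=M\log\Lambda(\theta)-m\log(1+\theta b^k).$$
Summing over the last $m$ hyperedges and using Lemma \ref{lem:mom}(b), we get $\EG\log W(G')\ge\Phi-O(m\delta^4)$. Here we used $m\delta^4\ge p^{7/10}$ for large $p$. By \eqref{azuma}, it is overwhelming that
\begin{equation}\label{den}
\log W(G')\ge\Phi-Cm\delta^4.
\end{equation}

\emph{Step 3: the magnetization on $D$.} Let $\bar x_D$ be the average spin over the half-edges in $D$. Let $s=s(x)$ be $-1$ if $k$ is even and $\sum_vx_v<0$, and $+1$ otherwise. Thus $s$ depends only on the type of $x$. Put
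$$V:=2^{-p}\sum_x\one\{s\bar x_D<b-\delta\}\prod_{e\in G'}(1+\theta x_e).$$
The indicator is at most the product of $\exp(-\delta(sx_v-b+\delta))$ over the last $km$ slots, where $v$ is the vertex in the slot.

Apply Lemma \ref{lem:ann} to each type, with these weights on the last $m$ hyperedges. The relevant function is $f(a)=(1+ta)/\varrho(t)$, where $t\in[-1,1]$ has the sign of $\sum_vx_v$. Put $t':=st$, so that $t'^k=t^k$, and $t'\ge0$ if $k$ is even. By Hoeffding's lemma, each of the last $km$ slots contributes at most
$$\varrho(t)^{-1}\exp\big(-\delta(t'-b+\delta)+\delta^2/2\big)\le\varrho(t)^{-1}\exp\big(-\delta^2/2+|t'-b|\big).$$
Up to a polynomial factor, the contribution of this type to $\EG V$ is therefore at most
$$\lambda(t')^M(1+\theta t'^k)^{-m}\exp\big(-km\delta^2/2+km|t'-b|\big).$$
By Lemma \ref{lem:shape}, the logarithm of this is at most
$$\Phi-km\delta^2/2-cM(t'-b)^2+Cm|t'-b|\le\Phi-km\delta^2/2+O(m^2/p).$$
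Since $k\ge3$ and $m^2/p\le p^{3/5}=o(m\delta^2)$, Markov's inequality shows that $V\le\exp(\Phi-m\delta^2)$ is overwhelming. Together with \eqref{den}, this gives
\begin{equation}\label{magD}
\p_{G'}(s\bar x_D<b-\delta)=V/W(G')\le e^{-m\delta^2/2}.
\end{equation}

\emph{Step 4: conclusion.} The vertices of the half-edges in $D$ have degree at most $d-1$ in $G'$.

Let $k$ be odd. By \eqref{magD}, the average of $\av{x_v}_{G'}$ over $D$ is at least $b-O(\delta)$. By Step 1, all but an $O(p^{-1/5})$ fraction of the terms are at most $b+\delta$, and the rest are at most $1$. So only an $O(\delta)$ fraction of them can be below $b^2/2$.

Let $k$ be even. The average of $\av{x_vx_w}_{G'}$ over pairs from $D$ is $\av{\bar x_D^2}_{G'}\ge b^2-O(\delta)$. For all but an $O(p^{-1/5})$ fraction of the pairs, $v$ and $w$ are not exceptional and are at distance more than $2\ell$. For these pairs, \eqref{tree} gives $\av{x_vx_w}_{G'}\le b^2+O(\delta)$. So only an $O(\delta)$ fraction of the pairs have correlation below $b^2/2$. By averaging, some $w$ has an $O(\delta)$ fraction of such partners, and we take $\sigma=x_w$. \qed

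\section{Proof of Lemma \ref{lem:all}}\label{ap:all}
Let $T:=\lceil(k+1)/\gamma\rceil$ and $L:=2T+2$. Fix $r$, $j$ and $A$. Let $I$ consist of $r$, $j$ and all vertices within distance $L$ of $A$. Its size is bounded by a constant. Call a vertex \emph{outer} if it lies outside $I$ but in a hyperedge that meets $I$. Let $\mathcal E$ be the event that, for some reference $\sigma$, all but at most $T$ outer vertices $v$ satisfy
\begin{equation}\label{good}
\av{\sigma x_v}_{G_{rj}}\ge b^2/2.
\end{equation}

\emph{Step 1: $\mathcal E$ fails with probability $O(p^{-k-1})$.} Condition on the set $I$ and on the slots occupied by all its half-edges. The hyperedges that determine $I$ lie entirely inside $I$. Hence every configuration that places these half-edges in the same slots has the same set $I$. It follows that the rest of the bijection is conditionally uniform, and that the conditioning event has probability at least $(dp)^{-d|I|}$.

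The event $\mathcal E$ does not depend on the labels of the hyperedges. So we may assume that all hyperedges meeting $I$ are among the last $m$, and then $G'\subseteq G_{rj}$. The conditioning event has at least inverse polynomial probability, so the conclusion of Lemma \ref{lem:cav} still fails with conditional probability smaller than every power of $1/p$.

Now condition also on the contents of the first $M-m$ hyperedges, and suppose that this conclusion holds with a reference $\sigma$. The hyperedges meeting $I$ have boundedly many unfilled slots. These receive a uniform sample, without replacement, of the half-edges in $D$ that do not belong to $I$. The probability that at least $T$ of them belong to vertices with $\av{\sigma x_v}_{G'}<b^2/2$ is $O(p^{-\gamma T})=O(p^{-k-1})$. All other outer vertices satisfy \eqref{good}, by the GKS inequalities.

There are at most $p^k$ choices of $(r,j,A)$. So with high probability, also after conditioning on simplicity, $\mathcal E$ holds for all of them. We may also assume that no connected subgraph of the bounded size considered below has more than one cycle. The rest of the proof is deterministic.

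\smallskip
\emph{Step 2: propagation.} Mark the outer vertices that satisfy \eqref{good}. Then repeatedly mark any $v\in I\setminus\{r,j\}$ that lies in a hyperedge $e$ whose other vertices are all marked. The vertices $r$ and $j$ are never marked, so $e\in G_{rj}$. Since $\sigma^k=1$, we have $\sigma x_v=x_e\prod_{w\in e\setminus\{v\}}(\sigma x_w)$. The GKS inequalities give
$$\av{\sigma x_v}_{G_{rj}}\ge\theta\prod_{w\in e\setminus\{v\}}\av{\sigma x_w}_{G_{rj}}.$$
There are at most $|I|$ steps, so every marked vertex has $\av{\sigma x_v}_{G_{rj}}\ge c_1$ for a constant $c_1>0$. If all of $A$ is marked, then $x_A=\prod_{u\in A}(\sigma x_u)$ gives $\av{x_A}_{G_{rj}}\ge c_1^{k-2}=:\kappa$, as required.

\smallskip
\emph{Step 3: all of $A$ is marked.} Suppose that $u\in A$ is unmarked at the end. Consider the hyperedges that meet $I$ and have at least two unmarked vertices. Form the incidence graph between them and their unmarked vertices. Call a vertex \emph{inner} if it lies in $I\setminus\{r,j\}$. By the marking rule, each unmarked inner vertex has degree $d\ge4$ in this graph.

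Let $\mathcal K$ be the component of $u$. Its hyperedge nodes have degree at least $2$. It has at most $T+2$ vertices that are not inner, each of degree at least $1$. Since $\mathcal K$ has at most one cycle, the sum of $\deg-2$ over its nodes is at most zero. Therefore
\begin{equation}\label{count}
2\cdot\#\{\text{inner vertices of }\mathcal K\}\le\#\{\text{other vertices of }\mathcal K\}\le T+2.
\end{equation}
So $\mathcal K$ has at most $2T+3$ vertices. All of them are within distance $L$ of $u$, and hence lie in $I$. The only possible vertices of $\mathcal K$ that are not inner are thus $r$ and $j$, and \eqref{count} shows that $u$ is the only inner one. Then each of the $d$ hyperedges at $u$ contains $r$ or $j$. This creates at least $d-2\ge2$ independent cycles, which is a contradiction. \qed

\section{Proof of Lemma \ref{lem:cov}}\label{ap:cov}
We use Ginibre's duplication of variables \cite{ginibre}. Let $e\in G^+$ contain $r$ and $j$, and put $A:=e\setminus\{r,j\}$. All sums below run over configurations that equal $+1$ on $S$. Let $Z_1$ and $Z_0$ be the corresponding partition functions of $G^+$ and $G^+_{rj}$. Writing two independent copies of the spins as $x$ and $(t_vx_v)_v$, the conditional covariance equals
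$$\frac1{2Z_1^2}\sum_t(1-t_r)(1-t_j)\sum_xx_rx_j\prod_{f\in G^+}\exp\big(\beta(1+t_f)x_f\big).$$
For fixed $t$, expand in power series the factors whose hyperedge $f$ contains $r$ or $j$. Since $1+t_f\ge0$, every resulting term has a nonnegative sum over $x$, by the first GKS inequality. Keep only the linear term for $f=e$ and the constant term for the other such $f$.

Only $t_r=t_j=-1$ contributes, and then $t_e=t_A$. Also $x_rx_jx_e=x_A$. So the covariance is at least
$$\frac\beta{2Z_1^2}\sum_{t,x}(1-t_r)(1-t_j)(x_A+t_Ax_A)\prod_{f\in G^+_{rj}}\exp\big(\beta(1+t_f)x_f\big).$$
The variables $t_r$ and $t_j$ now occur only in $(1-t_r)(1-t_j)$, which averages to $1$. The expression therefore equals
$$\beta\,(Z_0/Z_1)^2\,\E_{G^+_{rj}}\big[X_A\mid X|_S\equiv1\big].$$
At most $2\Delta$ hyperedges were deleted, so $Z_0/Z_1\ge e^{-2\Delta\beta}$. By the GKS inequalities, the conditional mean is at least $\av{x_A}_{G_{rj}}\ge\kappa$. \qed

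\begin{thebibliography}{99}

\bibitem{bm} J. Bento and A. Montanari. On the trade-off between complexity and correlation decay in structural learning algorithms. arXiv:1110.1769, 2011.

\bibitem{bresler} G. Bresler. Efficiently learning Ising models on arbitrary graphs. \emph{STOC}, 2015.

\bibitem{bgs} G. Bresler, D. Gamarnik and D. Shah. Structure learning of antiferromagnetic Ising models. \emph{NeurIPS}, 2014.

\bibitem{bkm} G. Bresler, F. Koehler and A. Moitra. Learning restricted Boltzmann machines via influence maximization. \emph{STOC}, 2019.

\bibitem{cfmr} C. Cooper, A. Frieze, M. Molloy and B. Reed. Perfect matchings in random $r$-regular, $s$-uniform hypergraphs. \emph{Combin. Probab. Comput.} 5, 1996.

\bibitem{es} R. G. Edwards and A. D. Sokal. Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Phys. Rev. D} 38, 1988.

\bibitem{fgrvx} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64, 2017.

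\bibitem{franz} S. Franz, M. M\'ezard, F. Ricci-Tersenghi, M. Weigt and R. Zecchina. A ferromagnet with a glass transition. \emph{Europhys. Lett.} 55, 2001.

\bibitem{gmm} J. Gaitonde, A. Moitra and E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. arXiv:2409.05284, 2024.

\bibitem{gsv} A. Galanis, D. \v{S}tefankovi\v{c} and E. Vigoda. Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region. \emph{J. ACM} 62, 2015.

\bibitem{ginibre} J. Ginibre. General formulation of Griffiths' inequalities. \emph{Comm. Math. Phys.} 16, 1970.

\bibitem{hkm} L. Hamilton, F. Koehler and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. \emph{NeurIPS}, 2017.

\bibitem{kst} A. T. Kalai, A. Samorodnitsky and S.-H. Teng. Learning and smoothed analysis. \emph{FOCS}, 2009.

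\bibitem{kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45, 1998.

\bibitem{ks} D. G. Kelly and S. Sherman. General Griffiths' inequalities on correlations in Ising ferromagnets. \emph{J. Math. Phys.} 9, 1968.

\bibitem{km} A. Klivans and R. Meka. Learning graphical models using multiplicative weights. \emph{FOCS}, 2017.

\bibitem{kumar} T. A. Kumar, Y. Zou, A.-R. Negari, R. G. Melko and T. H. Hsieh. Unlearnable phases of matter. arXiv:2602.11262, 2026.

\bibitem{lmb} T. Liu, S. Mukherjee and R. Biswas. Tensor recovery in high-dimensional Ising models. arXiv:2304.00530, 2023.

\bibitem{mms} A. Montanari, E. Mossel and A. Sly. The weak limit of Ising models on locally tree-like graphs. \emph{Probab. Theory Related Fields} 152, 2012.

\bibitem{rwl} P. Ravikumar, M. J. Wainwright and J. D. Lafferty. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. \emph{Ann. Statist.} 38, 2010.

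\bibitem{rv} A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

\bibitem{sly} A. Sly. Computational transition at the uniqueness threshold. \emph{FOCS}, 2010.

\bibitem{valiant} G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J. ACM} 62, 2015.

\bibitem{vml} M. Vuffray, S. Misra and A. Y. Lokhov. Efficient learning of discrete graphical models. \emph{NeurIPS}, 2020.

\bibitem{wormald} N. C. Wormald. Models of random regular graphs. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1999.

\bibitem{zssj} L. Zhou, N. Shutty, M. Sellke and S. P. Jordan. Gibbs sampling in the shattered phase by decoded quantum interferometry. arXiv:2609.40345, 2026.

\end{thebibliography}

\end{document}
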